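\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EE}{\mathbb E}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{The Mapping Resolution of Ridge Screening for Tensor Responses
with Densely Spaced Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge screening of a tensor response estimates the projection of the
coefficient tensor onto the row space of the design. When $p$ markers lie
densely along a chromosome and there are $n$ subjects, this projection
spreads each causal effect over about $p/n$ markers. We ask how far the
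top-ranked marker is from the causal one. For a Gaussian autoregressive
design with several major loci and a non-sparse background, we find the
limit law of this distance. Its scale is proportional to the generalized
cross-validation (GCV) score of the fit, and is much smaller than the spread.
For the projection itself and a single locus, the top marker is causal with
probability tending to one if and only if $p=o(n^2)$. When the chromosome
spans at most $n^{1-c}$ correlation lengths, ridge regression tuned by GCV is
asymptotically equivalent, as an estimator of position, to a least squares
oracle that knows every effect and every other position. With isotropic
errors, no procedure has a larger limiting probability of naming the causal
marker.
\end{abstract}

\section{Introduction}

Association studies now pair array-valued phenotypes with genotypes imputed
at millions of positions. \citet{zhao} screen such data by trimming the
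entries of a tensor ridge estimator, with the penalty tuned by GCV. They
prefer the ridge penalty because nearby markers are in linkage disequilibrium
and because many small effects are expected. Their facial shape analysis
reports individual markers and the genes nearest to them.

There is a gap between such a report and the theory behind it. Following
\citet{shao}, the theory concerns the projection of the coefficients onto the
row space of the design, whereas the scientific question concerns the
coefficients themselves. Both the projection and the penalty share an effect
among correlated neighbors, and denser markers mean more sharing. So how
close is the top-ranked marker to the causal one?

In this paper we answer this question for the autoregressive Gaussian design
of the first simulation in \citet{zhao}, with the correlation of adjacent
markers tending to one. There are three contributions. (1) The ridge estimate
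has a cusp at each major locus, and we obtain the joint limit law of the
positions of its peaks. The scale is an explicit multiple of the GCV score,
which yields confidence intervals from the ridge fit alone. (2) The
projection has a sharp resolution limit at $p\asymp n^2$, even without noise.
(3) With the penalty chosen by GCV, the peak matches an oracle, so the other
loci and the polygenic background cost nothing to first order.

Earlier work falls into three groups. 1) Thresholded ridge regression
\citep{shao,zhang,zhao} recovers the large entries of the projection, and
\citet{wang} prove sure screening for the minimum-norm estimator under a bound
on the condition number of the covariance. These results do not describe the
ranking inside a cluster of nearly collinear predictors. 2) In functional
regression a causal position is called a point of impact. \citet{mckeague}
derive the limit law of least squares in a working model with one such point;
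see also \citet{dupuis} for trait loci. For several points with a functional
linear background, \citet{kneip} use second differences of the marginal
covariances and obtain the rate $n^{-1}$ for Ornstein--Uhlenbeck predictors.
\citet{poss} obtain this rate for nonlinear models. These two papers allow
more general processes than we do, but their location theorems give rates
only. We obtain the limit law and the oracle constant, and we obtain them for
ordinary ridge regression. 3) Deterministic equivalents for ridge regression
and GCV are developed by \citet{cheng} and \citet{misiakiewicz}, and
Lemma~\ref{lem} is of that known type. The GCV score also appears as the
variance of debiased estimators when $p\asymp n$ \citep{bellec,han}. From
\citet{bellec} we borrow the device of combining Stein's formula with the
Gaussian Poincar\'e inequality. To our knowledge, the law of the position of
the largest ridge coefficient has not been studied.

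Section 2 states the results, Section 3 works through three settings, and
Section 4 discusses limitations. All proofs are in the appendix.

\section{Methodology}
\subsection{Notation and preliminary}

We unfold tensors along the first mode. With $d=d_1d_2$, a coefficient tensor
of size $p\times d_1\times d_2$ becomes a $p\times d$ matrix $A$, and its
$k$th horizontal slice becomes a vector $A_k\in\mathbb R^d$. We write
$\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm,
$\|f\|_\Sigma^2=f^T\Sigma f$, and $e_k$ for the $k$th unit vector. Limits are
taken as $n\to\infty$, and all parameters may depend on $n$. The constant $C$
may change from line to line.

We write $U=O_*(b)$ if $(\EE\|U\|^q)^{1/q}\le C_qb$ for every fixed $q$ and
all large $n$. In that case $\|U\|\le n^\varepsilon b$ for each fixed
$\varepsilon>0$ \emph{with overwhelming probability} (w.o.p.), meaning that
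the failure probability is smaller than every power of $n$. Polynomially many
such bounds therefore hold together.

Let $W$ be a two-sided standard Brownian motion and $\Phi$ the normal
distribution function. Put
\[
\zeta=\argmax_{t\in\mathbb R}\{W(t)-|t|/2\},\qquad
\Pi(r)=\exp\Big\{-2\sum_{i\ge1}\frac1i\,
\Phi\Big(-\frac12\sqrt{i/r}\Big)\Big\}.
\]
The function $\Pi$ decreases continuously from $1$ to $0$ on $(0,\infty)$.
The law of $\zeta$ is familiar from change-point estimation, and its $97.5\%$
point is about $11$ \citep{bai}.

\subsection{Ridge regression model with densely spaced markers}

The model is
\begin{equation}\label{model}
Y=XA+E,\qquad \Sigma_{kl}=\rho^{|k-l|},\quad\rho=e^{-\delta}.
\end{equation}
The $n$ rows of $X$ are independent $N(0,\Sigma)$. The rows of $E$ are
independent $N(0,\Omega)$ and independent of $X$, and $\Omega$ may be singular
or zero. Let $x_k$ be the $k$th column of $X$. The number $L=p\delta$ is the
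length of the chromosome in units of the correlation length. We assume
throughout:
\begin{itemize}
\item Condition (C1): $p/n\to\infty$, $p\le n^C$ and $C^{-1}\le L\le Cn$.
\end{itemize}
For a penalty $h\ge0$, the ridge estimator and the GCV score are
\[
\hat B=X^TRY,\qquad V(h)=\frac{n\|RY\|^2}{(\tr R)^2},\qquad
R=(XX^T+hI_n)^{-1}.
\]
For $h>0$ this is the score $V(h)$ of \citet{zhao}, since their hat matrix is
$I_n-hR$. For $h=0$ and $\Omega=0$, the estimator equals their target
$B=X^T(XX^T)^{-1}XA$. Define the deterministic quantities
\[
\tau=\EE\tr R,\qquad \chi=\frac{n\,\EE\tr R^2}{\tau^2},\qquad
T=(I_p+\tau\Sigma)^{-1},\qquad S=I_p-T=\tau\Sigma T,
\]
\[
\nu=h+pL/n,\qquad \ell=(\delta^2+n\delta/\nu)^{-1/2}.
\]
The length $\ell$ is the order of the number of markers that share an effect.
It increases with $h$ from $p/\sqrt{n^2+L^2}$ to $1/\delta$.

\begin{lemma}\label{lem}
Assume (C1). Let $y=X\beta+\sigma z_0$, where $z_0\sim N(0,I_n)$ is
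independent of $X$. Put $\hat\beta=X^TRy$, $v=\sigma^2+\|T\beta\|_\Sigma^2$
and $\bar w=\tau\sqrt{v/n}$. Then $\tau\asymp n/\nu$ and $1\le\chi\le C$.
Uniformly in $h\ge0$, $\beta$, $\sigma$ and $f\in\mathbb R^p$,
\begin{enumerate}
\item $f^T(\hat\beta-S\beta)=O_*(\bar w\|Tf\|_\Sigma)$;
\item the GCV score of $y$ equals $\chi v+O_*(v/\sqrt n)$.
\end{enumerate}
\end{lemma}

\subsection{Variable selection by the lead marker}

The coefficient tensor consists of a few major loci and a background, which
need not have any zero entry.
\begin{itemize}
\item Condition (C2): $A=\sum_{j=1}^se_{k_j}a_j^T+A^0$, where $s\ge1$ is fixed
and $C^{-1}\le\|a_j\|\le C$. The points $0,k_1,\dots,k_s,p$ are at least
$\ell\log^2n$ apart.
\end{itemize}
Weak effects are included, because $\Omega$ may grow with $n$. Let
$u_j=a_j/\|a_j\|$. For the scalar response $Yu_j$, let $V_j(h)$ be the GCV
score and $v_j$ the quantity $v$ of Lemma~\ref{lem}. Let
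$v_+=\tr\Omega+\tr(A^TT\Sigma TA)$, which is the sum of $v$ over the $d$
coordinates of the response. Define
\[
r_j=\frac{\chi v_j}{2n\delta\|a_j\|^2},\qquad
\kappa_j=\frac{v_+}{v_j}\ge1,\qquad
\eta=n^{-1/2}+\max_{|I|\le\ell}\Big\|\sum_{l\in I}A^0_l\Big\|,
\]
where $I$ ranges over intervals of markers.
\begin{itemize}
\item Condition (C3): for some $c\in(0,1]$ and every $j$,
$\kappa_j(\eta^2+\kappa_jr_j/\ell)\le Cn^{-c}$.
\end{itemize}
The response dimension enters only through $\kappa_j$, which is one for a
scalar response. For bounded $\kappa_j$, (C3) says that each major locus
exceeds both the local background and the noise in $\hat B$ by a small power
of $n$.

The \emph{lead marker} $\hat k_j$ maximizes $\|\hat B_k\|$ over the markers
$k$ that are nearer to $k_j$ than to any other major locus. For $s=1$ it is
the top-ranked marker. Define $\omega>0$ and $\gamma$ by
\[
\cosh\omega=\cosh\delta+\tau\sinh\delta,\qquad
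\gamma=\tau\sinh\delta/\sinh\omega.
\]

\begin{theorem}\label{main}
Let $h\ge0$ be deterministic and assume (C1)--(C3).
\begin{enumerate}
\item We have $\omega\asymp1/\ell$ and
$\max_k\big\|\hat B_k-\gamma\sum_ja_je^{-\omega|k-k_j|}\big\|=o_P(\gamma)$.
\item For each $j$, $\hat k_j-k_j=O_P(r_j)$ and
$P(\hat k_j=k_j)=\Pi(r_j)+o(1)$.
\item Jointly over those $j$ for which $r_j\to\infty$,
\begin{equation}\label{law}
\frac{2n\delta\|a_j\|^2}{V_j(h)}\,(\hat k_j-k_j)\ \Rightarrow\ \zeta_j,
\end{equation}
where the $\zeta_j$ are independent copies of $\zeta$. This remains true if
$a_j$ is replaced, in both $\|a_j\|$ and $V_j$, by
$\hat a_j=\hat B_{\hat k_j}(\delta^2+2\delta\tr R)^{1/2}/(\delta\tr R)$.
\end{enumerate}
\end{theorem}

By part 1, the lead markers can be found without knowing the $k_j$. Pick the
largest slice, discard the markers within $\ell\log n$ of it, and repeat. With
probability tending to one, the first $s$ picks are the $\hat k_j$, and the
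next has norm $o_P(\gamma)$.

Part 1 also shows that trimming at a fixed fraction of the peak height retains
a number of markers of order $\ell\ge p/(Cn)$ at each locus. The error of the
lead marker is smaller by a power of $n$. For known $\delta$, part 3 gives a
$95\%$ confidence interval of approximately
$\hat k_j\pm11\,V_j(h)/(2n\delta\|\hat a_j\|^2)$. For a scalar response, the
penalty affects the limit law only through $V(h)$. Among penalties satisfying
the conditions, a smaller GCV score thus means a proportionally smaller
mapping error.

Taking $h=0$ and $\Omega=0$ gives the resolution of the projection itself.

\begin{corollary}\label{cor}
Assume (C1). Let $A$ have one nonzero slice, at a marker $k_1$ with
$\min(k_1,p-k_1)\ge(p/n)\log^2n$. Let $\hat k$ index the largest slice of
$B=X^T(XX^T)^{-1}XA$, and put
\[
r=\frac{p}{2n\,(n+\sqrt{n^2+L^2})}.
\]
Then $P(\hat k=k_1)=\Pi(r)+o(1)$, and $(\hat k-k_1)/r\Rightarrow\zeta$ if
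$r\to\infty$. In particular, $P(\hat k=k_1)\to1$ if and only if $p=o(n^2)$.
\end{corollary}

When $L=o(n)$ we have $r\sim p/(4n^2)$, whatever the strength of the
correlation.

\subsection{Tuning parameter setup}

Now let $\hat h$ minimize $V(h)$ over $[0,\infty)$, using the same data as the
fit. The following condition does not involve $h$.
\begin{itemize}
\item Condition (C4): $L\le n^{1-c}$ for some $c\in(0,1/2]$. The matrix $A$
has the form in (C2), with $0,k_1,\dots,k_s,p$ at least $1/(C\delta)$ apart.
Moreover $\tr\Omega\le C$, $u_j^T\Omega u_j\ge C^{-1}$ for each $j$, and
\[
\Big\|\sum_{l\in I}A^0_l\Big\|^2\le C\,\frac{|I|}p\log n
\quad\text{for all intervals with }|I|\le1/\delta.
\]
\end{itemize}
We compare with an oracle that knows all of $A$ except the one position $k_j$:
\[
\check k_j=\argmin_{1\le k\le p}
\big\|Y-X(A-e_{k_j}a_j^T)-x_ka_j^T\big\|^2,\qquad
r_j^*=\frac{u_j^T\Omega u_j}{2n\delta\|a_j\|^2}.
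\]

\begin{theorem}\label{gcv}
Assume (C1) and (C4), and compute the lead markers with the penalty $\hat h$.
\begin{enumerate}
\item $(\hat k_j-\check k_j)/r_j^*\to0$ in probability. In particular,
$P(\hat k_j=\check k_j)\to1$ if $r_j^*$ is bounded.
\item $P(\hat k_j=k_j)=\Pi(r_j^*)+o(1)$, and
$(\hat k_j-k_j)/r_j^*\Rightarrow\zeta$ if $r_j^*\to\infty$.
\item Let $\Omega=\sigma^2I_d$. Draw $k_j$ uniformly from an interval
$\mathcal K$ of positions allowed by (C4), where
$|\mathcal K|/(1+r_j^*)\to\infty$. Then every estimator, even one that knows
all other parameters, equals $k_j$ with probability at most
$\Pi(r_j^*)+o(1)$.
\end{enumerate}
\end{theorem}

Since $r_j^*\asymp p/(nL)$, the tuned ridge estimator names the causal markers
consistently if and only if $p=o(nL)$. By part 3, with isotropic errors no
method does better, including in the critical range $p\asymp nL$.

\section{Illustrative Settings}

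The following are consequences of the theorems; no simulations are reported.

\subsection{Setting 1: a polygenic background}
Fix $d$. Independent centered Gaussian entries of $A^0$ with variance $C/p$
satisfy the interval bound in (C4) with probability tending to one, by a union
bound. So do arbitrary effects, possibly all of one sign, with
$\|A_k^0\|\le C\sqrt L/p$. Either background can explain a fixed share of the
variance of the response, yet neither appears in $r_j^*$. If
$\Omega=\sigma^2I_d$ and a locus moves $m$ coordinates by $\pm b$ each, then
$r_j^*=\sigma^2/(2n\delta mb^2)$. The mapping error is inversely proportional
to the size of the affected region.

\subsection{Setting 2: two linked loci}
Take a scalar response and loci $k_1<k_2$ whose markers have a fixed
correlation $\rho_0<1$, with $0<a_2<\rho_0a_1$. The marginal covariance
$a_1\rho^{|k-k_1|}+a_2\rho^{|k-k_2|}$ decreases strictly for $k\ge k_1$, so it
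has no peak at $k_2$. Under (C4), ridge regression tuned by GCV locates both
loci with oracle precision.

\subsection{Setting 3: a weak locus on a long chromosome}
Take a scalar response and $L\asymp n$. Then $\delta\ell\asymp1$ for every
$h\ge0$, and $r_j/\ell$ is at most $C/n$ times the variance of the response.
Suppose that (C2) holds and $\eta\le n^{-c}$. Then Theorem~\ref{main} applies
at every penalty, including interpolation, as soon as each $a_j^2$ is at least
a fraction $n^{-1+c}$ of that variance.

\section{Discussion}

Ridge regression spreads a causal effect widely but leaves a cusp at the
causal marker. In the direction $u_j$, the slope on either side of the cusp is
$\delta\|a_j\|\tr R$, while the noise accumulates variance
$2\delta\|RYu_j\|^2$ per marker. The mapping error is governed by the variance
divided by the squared slope, and this is why the GCV score appears.

The results are limited to equally spaced Gaussian Markov predictors, Gaussian
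errors and polynomial $p$. Real genotypes are discrete and their correlations
are irregular, so the local limit need not be Brownian, and we do not claim
that the interval above is calibrated for them. We have analyzed the choice of
the penalty by GCV but not the choice of a trimming level by validation, which
does not affect the ranking of the untrimmed slices.

\appendix
\section*{Appendix}

We use three standard facts.
\begin{itemize}
\item[(F1)] Let $z$ be a standard Gaussian vector, $G$ a vector-valued map in
the Gaussian Sobolev space, and $q\ge2$. With constants free of the dimension,
\[
\|G-\EE G\|_{L^q}\le C_q\|\nabla G\|_{L^q},\qquad
\|z^TG-\operatorname{div}G\|_{L^q}\le C_q(\|\EE G\|+\|\nabla G\|_{L^q}).
\]
Here $\nabla G$ carries the Frobenius norm, and in the second bound $G$ has
the dimension of $z$. See \citet[Theorem 2.2]{pisier} and
\citet[Proposition 1.5.8]{nualart}. We also apply these bounds conditionally.
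\item[(F2)] Let $G$ be a standard Gaussian matrix with $k$ rows. For
deterministic $D$, $\|GD\|_\op=O_*(\|D\|+\sqrt k\|D\|_\op)$. If $G$ has $k+m$
columns, $m\ge4$ and $t\ge1$, then its pseudoinverse satisfies
$P\{\|G^+\|_\op\ge te\sqrt{k+m}/(m+1)\}\le t^{-m}$. See
\citet[Propositions 10.1, 10.3 and 10.4]{halko}.
\item[(F3)] A random walk $(U_i)$ started at zero satisfies
$P(U_i\le0\text{ for all }i\ge1)=\exp\{-\sum_{i\ge1}P(U_i>0)/i\}$
\citep[Section XII.7]{feller}.
\end{itemize}

\subsection*{Proof of Lemma \ref{lem}}

Write $x_1=z_1$ and $x_k=\rho x_{k-1}+\sqrt{1-\rho^2}\,z_k$. Then $X=Z\Gamma$,
where $Z=(z_1,\dots,z_p)$ is standard Gaussian, $\Gamma^T\Gamma=\Sigma$ and
$\Gamma e_1=e_1$. For $k\ge2$,
\begin{equation}\label{innov}
\Gamma(e_k-\rho e_{k-1})=\sqrt{1-\rho^2}\,e_k,\qquad\|\Gamma^Te_k\|\le1.
\end{equation}
Put $K=XX^T$, $\hat\tau=\tr R$, $w=Ry$, $F=RX\Gamma^T$, $M=I_p-X^TRX$ and
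$\psi=\Gamma(\beta-\hat\beta)$.

\emph{Step 1: operator bounds.} The matrix $2\sinh\delta\,\Sigma^{-1}$ is
tridiagonal, with off-diagonal entries $-1$ and diagonal entries
$2\cosh\delta$, except that the two corner entries are $2\cosh\delta-\rho$.
After subtracting $(2\cosh\delta-2)I_p$, it lies between the Neumann and
Dirichlet Laplacians of the path. Their eigenvalues are
$4\sin^2\{\pi(i-1)/(2p)\}$ and $4\sin^2\{\pi i/(2p+2)\}$. Hence the decreasing
eigenvalues of $\Sigma$ satisfy $\lambda_i\asymp pL/(L^2+i^2)$. With
$\nu_0=pL/n$,
\[
n\lambda_{\lfloor n/2\rfloor}\asymp n\lambda_{2n}\asymp\nu_0,\qquad
\sum_{i>n/2}\lambda_i\le C\nu_0.
\]
Keeping only the first $2n$ eigendirections in $K$ and using (F2) gives
$\|R\|_\op=O_*(1/\nu)$. Let $P$ project onto the first $\lfloor n/2\rfloor$
eigendirections. By (F2), $\|X(I-P)\|_\op^2=O_*(\nu_0)$. At least $n/2$
eigenvalues of $K$ are at most this quantity, so $1/\hat\tau=O_*(\nu/n)$. With
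Jensen's inequality we get $\tau\asymp n/\nu$ and $1\le\chi\le C$.

Simultaneously for all $f$, we have
$n\|(I-P)f\|_\Sigma^2\le C\nu_0\|f\|^2$ and, by (F2),
$n\|Pf\|_\Sigma^2\le O_*(1)\|XPf\|^2$. Since $XPf=Xf-X(I-P)f$,
\[
n\|f\|_\Sigma^2\le O_*(1)\,(\|Xf\|^2+\nu_0\|f\|^2).
\]
Apply this to $f=X^TRx$ and $f=M^{1/2}x$ for unit vectors $x$. Using
$\|KR\|_\op\le1$, $\|RX\|_\op^2\le\|R\|_\op$, $0\le M\le I_p$ and
$XMX^T=hKR$, we obtain
\begin{equation}\label{opb}
\|F\|_\op=O_*(n^{-1/2}),\qquad\|\Gamma M\Gamma^T\|_\op=O_*(1/\tau).
\end{equation}
Let $g_*=\Gamma T\beta$ and $y_*=Zg_*+\sigma z_0\sim N(0,vI_n)$. Then
$S\beta=\tau\Gamma^Tg_*$ and $y=y_*+XS\beta$. Therefore
\begin{equation}\label{apriori}
w=Ry_*+\tau Fg_*=O_*(\bar w),\qquad
\psi=g_*-F^Ty_*+\tau\Gamma M\Gamma^Tg_*=O_*(\sqrt v).
\end{equation}

\emph{Step 2: derivatives.} Perturb $(Z,z_0)$ in the direction
$(\dot zg^T,g_0\dot z)$, where $\dot z\in\mathbb R^n$, $g\in\mathbb R^p$ and
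$g_0\in\mathbb R$. Direct differentiation gives
\begin{equation}\label{deriv}
\dot R=-R\dot z(Fg)^T-Fg\dot z^TR,\qquad\dot w=J(g,g_0)\dot z,\qquad
J(g,g_0)=(g^T\psi+g_0\sigma)R-Fgw^T.
\end{equation}
At $h=0$ these functions are smooth off the matrices of rank less than $n$.
Almost every line in a given direction misses that set, so the moment bounds
place them in the Sobolev spaces required by (F1).

The gradients of $\tr R$ and $\tr R^2$ in $Z$ are $-2RF$ and $-4R^2F$. By
\eqref{opb} their Frobenius norms are $O_*(\nu^{-1})$ and $O_*(\nu^{-2})$. So
(F1) gives
\begin{equation}\label{traces}
\hat\tau=\tau\{1+O_*(1/n)\},\qquad
\tr R^2=(\chi\tau^2/n)\{1+O_*(1/n)\}.
\end{equation}
For a unit vector $(g,g_0)$ we have $J(g,g_0)=O_*(\bar w)$. Apply (F1) to $w$
as a function of $Zg+g_0z_0$, conditionally on the orthogonal directions. By
homogeneity, for every $(g,g_0)$,
\begin{equation}\label{xi}
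\xi(g,g_0):=(Zg+g_0z_0)^Tw-\tr J(g,g_0)=O_*(\bar w\|(g,g_0)\|).
\end{equation}
We omit $g_0$ when it is zero. Note that $\xi$ is linear.

\emph{Step 3: part 1.} By \eqref{opb}, \eqref{apriori} and \eqref{traces},
\begin{align*}
\xi(\Gamma f)&=f^T\hat\beta-\hat\tau f^T\Sigma(\beta-\hat\beta)+w^TF\Gamma f\\
&=f^T(I+\tau\Sigma)(\hat\beta-S\beta)+O_*(\bar w\|f\|_\Sigma/\sqrt n).
\end{align*}
Replacing $f$ by $Tf$ gives
\begin{equation}\label{rep}
f^T(\hat\beta-S\beta)=\xi(\Gamma Tf)+O_*(\bar w\|Tf\|_\Sigma/\sqrt n),
\end{equation}
and part 1 follows from \eqref{xi}.

\emph{Step 4: part 2.} By \eqref{deriv}, the Jacobian of $Rw$ in the direction
$(g,g_0)$ is $RJ(g,g_0)-(w^TFg)R-Fgw^TR$. For a unit direction, both $Rw$ and
this Jacobian are $O_*(\bar w/\nu)$. Apply (F1) in the direction
$(g_*,\sigma)$, whose norm is $\sqrt v$:
\[
y_*^TRw=(g_*^T\psi+\sigma^2)\tr R^2-\hat\tau w^TFg_*-2w^TRFg_*
+O_*(\bar w^2/\sqrt n).
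\]
Part 1 with $f=\Sigma T\beta$, together with $\|T\Sigma\|_\op\le1/\tau$, gives
$g_*^T\psi+\sigma^2=v+O_*(v/\sqrt n)$. By \eqref{apriori},
$\|w\|^2=y_*^TRw+\tau w^TFg_*$. The terms $(\tau-\hat\tau)w^TFg_*$ and
$w^TRFg_*$ are $O_*(\bar w^2/n)$. Hence
\begin{equation}\label{wnorm}
\|w\|^2=\chi\bar w^2+O_*(\bar w^2/\sqrt n).
\end{equation}
Multiplying by $n/\hat\tau^2$ proves part 2.\qed

\medskip
We record one consequence. Let $H=X^TRX$. Part 1 with $\beta=f$ and $\sigma=0$,
together with $\tau\|Tf\|_\Sigma^2\le f^TSf$, gives
\begin{equation}\label{hat}
f^THf=f^TSf\,\{1+O_*(n^{-1/2})\}.
\end{equation}

\subsection*{Proof of Theorem \ref{main}}

\emph{Step 1: the kernel.} Since $\delta\to0$ and
$\tau\delta\le Cn^2/p^2\to0$,
\begin{equation}\label{scales}
\delta\le\omega\to0,\quad\omega^2\sim\delta^2+2\tau\delta\asymp\ell^{-2},\quad
\gamma\omega\sim\tau\delta,\quad\gamma\le\{1/2+o(1)\}\omega.
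\end{equation}
We have $S=\tau(\Sigma^{-1}+\tau I)^{-1}$. The matrix
$2\sinh\delta\,(\Sigma^{-1}+\tau I)$ is the difference operator
$\phi\mapsto2\cosh\omega\,\phi_k-\phi_{k-1}-\phi_{k+1}$ with boundary
conditions $\phi_0=\rho\phi_1$ and $\phi_{p+1}=\rho\phi_p$. Let
$\theta=(\rho e^\omega-1)/(e^\omega-\rho)\in[0,1)$. The homogeneous solutions
meeting the left and right conditions are $e^{\omega k}+\theta e^{\omega(1-k)}$
and $e^{-\omega k}+\theta e^{\omega(k-2p-1)}$. Their Wronskian is
$2\sinh\omega\,(1-\theta^2e^{-2\omega p})$. Hence
\begin{equation}\label{kernel}
S_{kl}=\gamma\,\frac{e^{-\omega|k-l|}+\theta e^{-\omega(k+l-1)}
+\theta e^{-\omega(2p+1-k-l)}+\theta^2e^{-\omega(2p-|k-l|)}}
{1-\theta^2e^{-2\omega p}}.
\end{equation}
The first term of the numerator is the largest, and $\omega p\ge L\ge1/C$. So
\begin{equation}\label{kb}
0\le S_{kl}\le C\gamma e^{-\omega|k-l|},\qquad
|S_{k+1,l}-S_{kl}|\le C\gamma\omega e^{-\omega|k-l|}.
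\end{equation}

Fix $k$, and cut the ranges $l\le k$ and $l>k$ into blocks of
$\lfloor\ell\rfloor$ indices. On a block, each of the four terms in
\eqref{kernel} is monotone in $l$, and replacing $k$ by $k+1$ multiplies it by
$e^{\pm\omega}$. Summation by parts on each block gives
\begin{equation}\label{back}
\|(SA^0)_k\|\le C\gamma\eta,\qquad
\|(SA^0)_{k+1}-(SA^0)_k\|\le C\gamma\omega\eta.
\end{equation}
For $l=k_j$, the terms of \eqref{kernel} that involve $\theta$ are at most
$e^{-(\log n)^2/C}$, by (C2). Therefore
\begin{equation}\label{mean}
(SA)_k=\gamma\sum_ja_je^{-\omega|k-k_j|}+O(\gamma\eta),
\end{equation}
and the error term has increments $O(\gamma\omega\eta)$ in $k$.

We need three norm bounds:
\begin{gather}
\|Te_k\|_\Sigma^2\le C\delta\ell,\qquad
\|T(e_k-e_l)\|_\Sigma^2\le2\delta|k-l|,\label{norms}\\
\|\Gamma T(e_k-e_{k-1})-\sqrt{2\delta}\,e_k\|\le C\sqrt{\delta\omega}.
\label{step}
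\end{gather}
The first two follow from $T\Sigma T\le S/\tau$ and $T\Sigma T\le\Sigma$. For
the third, let $f=e_k-e_{k-1}$. By \eqref{innov},
$\|\Gamma f-\sqrt{2\delta}e_k\|\le C\delta\le C\sqrt{\delta\omega}$. Since
$\Sigma S=\Sigma-S/\tau$, \eqref{kb} and \eqref{scales} give
$\|Sf\|_\Sigma^2\le\|Sf\|_1\|\Sigma Sf\|_\infty\le C\gamma\delta
\le C\omega\delta$.

\emph{Step 2: localization.} Fix $j$ and drop it from $a,u,r,\kappa$. Let
$w,v,\bar w,\psi,J,\xi$ refer to the response $Yu$, for which $\beta=Au$. Put
\[
\mu=\tau\delta\|a\|,\qquad N=\hat B-SA,\qquad\varepsilon=c/100,\qquad
\varrho=n^{-c/3}\kappa^{-1/2}.
\]
Then $2\delta\chi\bar w^2=4\mu^2r$ and $\gamma\asymp\mu\ell$. Since
$\eta^2\ge1/n$, (C3) implies $\kappa\le Cn^{1-c}$. Apply Lemma~\ref{lem} and
\eqref{norms} to $Yu$ and to each coordinate of $Y$, and sum over coordinates
by Minkowski's inequality. W.o.p., for all $k$ and $l$,
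\begin{equation}\label{noise}
\begin{gathered}
\|N_k\|\le n^\varepsilon\mu\sqrt{\kappa r\ell},\qquad
\|N_k-N_l\|\le n^\varepsilon\mu\sqrt{\kappa r|k-l|},\\
|u^T(N_k-N_l)|\le n^\varepsilon\mu\sqrt{r|k-l|}.
\end{gathered}
\end{equation}
By (C3), both $\|N_k\|$ and $\gamma\eta$ are $O(\gamma\varrho)$. With
\eqref{mean}, this proves part 1.

On the markers nearest to $k_j$ the other loci are negligible by (C2), so
$\hat B_k=\gamma ae^{-\omega|k-k_j|}+O(\gamma\varrho)$. Hence
$|\hat k_j-k_j|\le C\varrho\ell$. For $|i|\le C\varrho\ell$ let
$\Delta_i=\|\hat B_{k_j+i}\|-\|\hat B_{k_j}\|$. Then
\[
\Delta_i=\tilde u_i^T(\hat B_{k_j+i}-\hat B_{k_j}),\qquad
\tilde u_i=\frac{\hat B_{k_j+i}+\hat B_{k_j}}
{\|\hat B_{k_j+i}\|+\|\hat B_{k_j}\|}=u+O(\varrho).
\]
The increment bound after \eqref{mean} gives
$(SA)_{k_j+i}-(SA)_{k_j}=-\mu|i|\{u+o(1)\}$. With \eqref{noise}, w.o.p.\ and
uniformly in $i$,
\begin{equation}\label{delta1}
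\Delta_i=u^T(N_{k_j+i}-N_{k_j})-\mu|i|+o(1)\,\mu\big(|i|+\sqrt{r|i|}\big).
\end{equation}
Here and below, $o(1)$ is bounded by a deterministic null sequence. By
\eqref{noise}, $\Delta_i<0=\Delta_0$ when $|i|>n^{3\varepsilon}r$. So w.o.p.
\[
|\hat k_j-k_j|\le m_j:=\lfloor n^{3\varepsilon}r_j\rfloor,
\]
and $m_j=o(\varrho\ell)$ by (C3).

\emph{Step 3: the local noise is a Gaussian random walk.} Let $U$ be the union
over all loci $j'$ of the disjoint index sets
$(k_{j'}-m_{j'},k_{j'}+m_{j'}]$. Let $\mathcal F$ be generated by $E$ and the
columns $z_k$ with $k\notin U$, and put $w^\circ=\EE[w\mid\mathcal F]$. We show
that $w$ hardly depends on the columns in $U$.

By \eqref{innov} and $\Sigma T=S/\tau$, for $k\ge2$ and any $f$,
\begin{equation}\label{bias}
e_k^T\Gamma Tf=\frac{(Sf)_k-\rho(Sf)_{k-1}}{\tau\sqrt{1-\rho^2}}.
\end{equation}
For $f=\beta$ this is $O(\sqrt\delta)$, by \eqref{mean} and \eqref{scales}.
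Next apply Lemma~\ref{lem} with $f=\Gamma^Te_k$, for which
$\|Tf\|_\Sigma^2\le1/\tau$. It gives
$e_k^T\Gamma(\hat\beta-S\beta)=O_*(\sqrt{v/\nu})$. Thus
$(e_k^T\psi)^2=O_*(\delta+v/\nu)$. Also $\|Fe_k\|^2\le\|R\|_\op$ by
\eqref{innov}. So the squared norm of the gradient of $w$ in the columns $U$ is
\[
\sum_{k\in U}\|J(e_k)\|^2=O_*\big(\bar w^2|U|(\delta/v+1/\nu)\big).
\]
For every $j'$ we have $r_{j'}\delta/v\le C\kappa/n\le Cn^{-c}$. Since
$n\delta\nu\ge L^2$, we have $\ell\le\nu/\sqrt{n\delta\nu}\le C\nu$, and so
$r_{j'}/\nu\le Cn^{-c}$ as well. As $|U|\le2n^{3\varepsilon}\sum_{j'}r_{j'}$,
the gradient is $O_*(\bar wn^{-c/3})$.

For $|i|\le m_j$, let $g_i=\sum_{k_j<k\le k_j+i}e_k$ if $i\ge0$, and
$g_i=-\sum_{k_j+i<k\le k_j}e_k$ if $i<0$. Conditionally on $\mathcal F$, apply
the first bound of (F1) to $w$ and the second to the centered field
$(w-w^\circ)g_i^T$. This gives
\begin{equation}\label{freeze}
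w-w^\circ=O_*(\bar wn^{-c/3}),\qquad
\xi(g_i)=(Zg_i)^Tw^\circ+O_*(\bar wn^{-c/3}\sqrt{|i|}).
\end{equation}
Summing \eqref{step} and using $m_j\omega\le Cn^{3\varepsilon-c}$,
\[
\|\Gamma T(e_{k_j+i}-e_{k_j})-\sqrt{2\delta}\,g_i\|
\le C|i|\sqrt{\delta\omega}\le Cn^{-c/3}\sqrt{\delta|i|}.
\]
Combine this with \eqref{rep}, \eqref{xi}, \eqref{freeze} and \eqref{delta1}.
W.o.p., for all $|i|\le m_j$,
\begin{equation}\label{delta2}
\Delta_i=\sqrt{2\delta}\,(Zg_i)^Tw^\circ-\mu|i|
+o(1)\,\mu\big(|i|+\sqrt{r|i|}\big).
\end{equation}
Moreover $\sqrt{2\delta}\,\|w^\circ\|=2\mu\sqrt r\,\{1+o(1)\}$ w.o.p., by
\eqref{wnorm} and \eqref{freeze}.

\emph{Step 4: the maximizer.} Set
$W_j(i/r)=(Zg_i)^Tw^\circ/(\|w^\circ\|\sqrt r)$, using any fixed unit vector
for $w^\circ/\|w^\circ\|$ if $w^\circ=0$. Given $\mathcal F$, this is exactly a
two-sided Brownian motion observed on a lattice. Different loci use disjoint
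columns of $Z$. On an enlarged probability space, the $W_j$ therefore extend to
independent Brownian motions on $\mathbb R$. By \eqref{delta2}, w.o.p.\
$(\hat k_j-k_j)/r$ maximizes
\begin{equation}\label{final}
W_j(t)-|t|/2+o(1)\big(|t|+\sqrt{|t|}\big)\quad\text{over }
t\in r^{-1}\mathbb Z,\ |t|\le n^{3\varepsilon}.
\end{equation}
Since $W(t)/|t|\to0$ almost surely as $|t|\to\infty$, the maximizer is
$O_P(1)$.

Pass to a subsequence along which $r\to r_\infty\in[0,\infty]$. If
$r_\infty=0$, tightness forces the maximizer to be zero with probability
tending to one. Otherwise $W(t)-|t|/2$ is continuous and has an almost surely
unique maximizer over $r_\infty^{-1}\mathbb Z$, or over $\mathbb R$ if
$r_\infty=\infty$. The perturbation in \eqref{final} vanishes uniformly on
compact sets. So the maximizer of \eqref{final} differs by $o_P(1)$ from that
maximizer for $W_j$. For finite $r_\infty$, the latter is zero with probability
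$\Pi(r_\infty)$, by (F3) on each side of the origin. For $r_\infty=\infty$ it
has the law of $\zeta$, which is nonzero almost surely. This proves part 2.
Since $V_j(h)/(\chi v_j)\to1$ in probability, it also proves \eqref{law}.

Finally, \eqref{traces}, \eqref{scales} and Step 2 give
$\|\hat a_j\|/\|a\|\to1$ in probability, and
$\hat a_j/\|\hat a_j\|=u+O(\varrho)$ w.o.p. Using this direction changes
$V_j^{1/2}$ by at most $C\varrho V^{1/2}$. This is $o_P(V_j^{1/2})$, because
$V/V_j=O_P(\kappa)$ and $\varrho^2\kappa\to0$.\qed

\subsection*{Proof of Corollary \ref{cor}}

We may take $d=1$, $A=e_{k_1}$, $h=0$ and $\Omega=0$. Then $\ell\le p/n$, so
(C2) holds. Call $k$ interior if it is at least $\ell\log^2n$ from both ends.
All but $o(p)$ indices are interior. By \eqref{kernel}, uniformly over interior
$k$,
\[
S_{kk}\sim\gamma,\qquad(S-S^2)_{kk}\sim\gamma(1-\gamma/\omega),
\]
where $\gamma/\omega\le1/2+o(1)$. Both diagonal entries lie in $[0,C\gamma]$
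for every $k$.

As $\tr H=n$, summing \eqref{hat} over $f=e_k$ gives $p\gamma\sim n$. By
\eqref{scales}, $(p\omega)^2\sim L^2+2np\omega$, and so
$p\omega\sim n+\sqrt{n^2+L^2}$.

The GCV scores of the $p$ responses $y=x_k$ add up to
$n\tr(RKR)/\hat\tau^2=n/\hat\tau$. For the $k$th response,
$v=(S-S^2)_{kk}/\tau$, and by the last display the value at $k_1$ is asymptotic
to the average over $k$. Lemma~\ref{lem} therefore gives
$\chi v_1\sim n/(p\tau)$ for the locus $k_1$. Hence
\[
r_1\sim\frac1{2p\tau\delta}\sim\frac1{2p\gamma\omega}\sim\frac1{2n\omega}
\sim r.
\]
Now $\kappa_1=1$, $\eta^2=1/n$ and $r_1/\ell\le C/n$. So (C3) holds, and
Theorem~\ref{main} applies. The last claim follows from $r\asymp p/n^2$.\qed

\subsection*{Proof of Theorem \ref{gcv}}

\emph{Step 1: a range of good penalties.} The number $\alpha=\delta\ell$
increases continuously with $h$, from at most $L/n$ to $1$. Define
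$h_-<h_*<h_+$ by
\[
\alpha(h_-)=n^{c/4}L/n,\qquad\alpha(h_*)=\sqrt{L/n},\qquad
\alpha(h_+)=n^{-c/4}.
\]
All bounds in this step are uniform on $[h_-,h_+]$. There (C2) holds,
$\eta^2\le C\alpha(\log n)/L$, $\delta=o(\omega)$ and $\gamma\sim\omega/2$. We
claim that
\begin{equation}\label{b2}
\alpha/C\le v_+-\tr\Omega=\|\Gamma TA\|^2\le C\alpha\log n.
\end{equation}
For the upper bound, each major locus contributes at most $C\alpha$ by
\eqref{norms}. By \eqref{bias} and \eqref{back}, rows $2,\dots,p$ of
$\Gamma TA^0$ have norm at most $C\sqrt\delta\,\eta$. The first row is
$(SA^0)_1/\tau=O(\alpha\eta)$. So
$\|\Gamma TA^0\|^2\le CL\eta^2\le C\alpha\log n$. For the lower bound,
\eqref{bias} and \eqref{mean} show that each row $k$ of $\Gamma TA$ with
$k_1<k\le k_1+\ell$ has norm at least $\sqrt\delta/C$.

Let $\hat\chi=n\tr R^2/(\tr R)^2$. The nonzero eigenvalues of $H$ are the
eigenvalues of $I_n-hR$, so
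\[
\hat\chi-1=\frac{n^{-1}\tr H^2-(n^{-1}\tr H)^2}{(1-n^{-1}\tr H)^2}.
\]
Apply \eqref{hat} to the eigenvectors of $\Sigma$, and bound $\tr H^2$ below by
the sum of the squared diagonal entries in that basis. W.o.p.,
$\frac12\tr S^2\le\tr H^2\le\tr H\le2\tr S$. By \eqref{kernel},
$\tr S\asymp\tr S^2\asymp p/\ell=L/\alpha$. Hence w.o.p.
\begin{equation}\label{chi}
\hat\chi-1\asymp L/(n\alpha)\le n^{-c/4}.
\end{equation}
Put $\sigma_j^2=u_j^T\Omega u_j$. From \eqref{traces}, \eqref{b2} and
\eqref{chi} we get $\chi v_j=\sigma_j^2+O(n^{-c/5})$. Thus $r_j\sim r_j^*$,
$\kappa_j\le C$ and $r_j/\ell\le C/(n\alpha)\le Cn^{-c/4}$. So (C3) holds
uniformly on $[h_-,h_+]$, with exponent $c/5$.

\emph{Step 2: GCV selects a good penalty.} Take a large constant $b$. Consider
the grid formed by $h_-,h_*,h_+$ and the multiples of $n^{-b}$ in $[0,n^b]$. By
Lemma~\ref{lem} and \eqref{traces}, w.o.p.
\[
V(h)=\hat\chi(h)\,v_+(h)\,\{1+O(n^{-1/3})\}\quad\text{at all grid points}.
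\]
The factor $v_+$ is nondecreasing in $h$, since $\tau$ decreases. The factor
$\hat\chi\ge1$ is nonincreasing, since $(\tr R^2)^2\le\tr R\,\tr R^3$. By
\eqref{b2} and \eqref{chi}, every grid point outside $(h_-,h_+)$ satisfies
\[
V(h)\ge\tr\Omega+n^{-c/4}/C,\qquad\text{whereas}\qquad
V(h_*)\le\tr\Omega+Cn^{-c/2}\log n.
\]
W.o.p.\ $\|K\|_\op$, $\|K^{-1}\|_\op$ and $\|Y\|$ are bounded by a fixed power
of $n$. Let $h'$ be the grid point nearest to $h$. For large $b$, the ratios of
corresponding eigenvalues of $R(h)$ and $R(h')$ equal a common constant times
$1+O(1/n)$; this includes the case $h>n^b$. So $V(h)/V(h')=1+O(1/n)$. Hence
w.o.p.\ the minimum of $V$ is attained, and $\hat h\in[h_-,h_+]$.

\emph{Step 3: the local process does not depend on the penalty.} Fix $j$ and
$h\in[h_-,h_+]$. We use the notation of the proof of Theorem~\ref{main}, with
exponent $c/5$ and with $r_j^*$ in place of $r_j$ in the definition of $m_j$.
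Write $Eu=\sigma z_0$, where $\sigma=\sigma_j$. By \eqref{xi} in the direction
$(0,1)$, we have $z_0^Tw=\sigma\hat\tau+O_*(\bar w)$. With \eqref{wnorm},
\[
\|w-\tau\sigma z_0/n\|^2=\frac{\tau^2}n\{\chi v-\sigma^2+O_*(n^{-1/2})\}
=O_*(\bar w^2n^{-c/5}).
\]
As $z_0$ is $\mathcal F$-measurable, the same bound holds with $w^\circ$ in
place of $w$. Given $\mathcal F$, the vector $Zg_i$ is $N(0,|i|I_n)$. So
$w^\circ$ may be replaced by $\tau\sigma z_0/n$ in \eqref{delta2}. W.o.p., for
all $|i|\le m_j$,
\begin{equation}\label{common}
\frac{\Delta_i}\mu=\frac{\sqrt{2\delta}\,\sigma(Zg_i)^Tz_0}{n\delta\|a\|}-|i|
+o(1)\Big(|i|+\sqrt{r_j^*|i|}\Big).
\end{equation}
The leading terms do not involve $h$.

By a union bound, \eqref{common} and the bounds in Step 2 of the proof of
Theorem~\ref{main} hold w.o.p.\ at all grid points of $[h_-,h_+]$. On this
interval $\mu\asymp\ell^{-2}\ge p^{-2}$ and $h\le Cnp$. For large $b$, moving
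from $h$ to the nearest grid point therefore changes each $\hat B_k$ by at most
$\mu/n$, which the error terms absorb. So w.o.p.\ both
$|\hat k_j-k_j|\le m_j$ and \eqref{common} hold at $\hat h$, with $\mu$
evaluated at the nearest grid point.

\emph{Step 4: the oracle.} Let $y_i=x_{k_j+i}-x_{k_j}$. Expanding the square
shows that $\check k_j-k_j$ maximizes
\[
\check\Delta_i=\frac{\sigma z_0^Ty_i}{n\delta\|a\|}-\frac{\|y_i\|^2}{2n\delta}.
\]
Put $i'=(1-\rho^{|i|})/\delta$. The first fraction is $O_*(\sqrt{r_j^*i'})$ and
the second is $i'\{1+O_*(n^{-1/2})\}$. So w.o.p.\ $\check\Delta_i<0$ whenever
$i'>2n^{2\varepsilon}r_j^*$. Since $\delta n^{3\varepsilon}r_j^*\to0$, the
maximizer has $|i|\le m_j$, and on this range $i'\sim|i|$. By \eqref{innov},
$y_i-\sqrt{2\delta}Zg_i$ has independent centered Gaussian entries with
standard deviation at most $C\delta|i|$, and it is independent of $z_0$. Its
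contribution to the first fraction is $O_*(|i|/\sqrt n)$. Thus
$\check\Delta_i$ also has the expansion \eqref{common}.

Both $(\hat k_j-k_j)/r_j^*$ and $(\check k_j-k_j)/r_j^*$ therefore maximize
functions of the form \eqref{final} with the \emph{same} Brownian motion, namely
$W_j(i/r_j^*)=(Zg_i)^Tz_0/(\|z_0\|\sqrt{r_j^*})$. Step 4 of the proof of
Theorem~\ref{main} now gives parts 1 and 2. It also gives
$\check k_j-k_j=O_P(r_j^*)$ and $P(\check k_j=k_j)=\Pi(r_j^*)+o(1)$.

These conclusions hold for every sequence of allowed positions, and hence
uniformly over $k_j\in\mathcal K$. Under the uniform prior, the probability of a
correct answer is largest for the maximizer of the likelihood over
$\mathcal K$. When $\Omega=\sigma^2I_d$, this maximizer equals $\check k_j$
whenever $\check k_j\in\mathcal K$. That event has probability tending to one,
because $|\mathcal K|/(1+r_j^*)\to\infty$. Part 3 follows.\qed

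\end{document}
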